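# Learning Rates in Hindsight: Tight Limits of Noise-Adaptive Layerwise Scaling for Geometry-Aware Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometry-aware optimizers such as Muon move each layer along the output of a linear minimization oracle (LMO) applied to a momentum buffer. Because gradient noise differs across layers, LANTON and related methods adapt the learning rate of each layer while keeping one momentum coefficient for the whole network. We ask how much the best possible learning-rate rule could gain.

We show that in spectral geometry, under bounded variance, the worst-case gain is at most a constant factor. For large $d\times d$ layers with smoothness constants $L_\ell$, noise levels $\sigma_\ell$ and initial gap $\Delta$, we construct a single problem that requires $\Omega\big(d\Delta(\sum_\ell L_\ell)(\sum_\ell\sigma_\ell)^2\epsilon^{-4}\big)$ iterations. The bound holds for every shared momentum coefficient and all nonnegative layerwise learning rates, even those chosen with knowledge of the objective and all future noise. One constant learning rate attains it. More generally, we determine the complexity for every way of sharing momentum coefficients among layers. The main step is a tight noiseless result: momentum $\beta$ slows Muon by a factor $1/(1-\beta)$ that no sequence of learning rates can recover.

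## 1 Introduction

Muon (Jordan et al., 2024), Scion (Pethick et al., 2025) and Gluon (Riabinin et al., 2025) equip each layer of a network with a norm and obtain its update direction from an LMO. The length of the update is set separately, which makes it a convenient place to adapt to differences between layers.

Hao et al. (2025) observe that gradient noise in transformers varies widely from layer to layer. Their optimizer, LANTON, tracks the noise in the dual norm and shortens the steps of noisy layers. It performs well in their experiments, and its guarantee has leading term proportional to
$$\Big(\Delta\,\big(\textstyle\sum_\ell L_\ell\big)\big(\sum_\ell\sigma_\ell\big)^2\big/\,T\Big)^{1/4}.$$
This expression multiplies the smoothness of each layer by the noise of every other layer, even when the layers do not interact. The proof uses only upper and lower bounds on the adaptive factors. One might therefore expect a sharper analysis, or a better rule, to remove the cross terms. For Euclidean layers a better rule does remove them (Section 6). Can any learning-rate rule remove them for Muon?

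We show that none can. Our contributions are as follows.

- We determine the worst-case complexity of Muon with arbitrary layerwise learning rates, for every partition of the layers into groups that share a momentum coefficient. For each partition, one constant learning rate is optimal up to an absolute constant. Refining the partition can improve the complexity by an unbounded factor.
- We construct one smooth function on which noiseless Muon needs $\Omega(\Delta L/((1-\beta)\epsilon^2))$ iterations, simultaneously for all $\beta$ and all nonnegative step sequences. The bound is tight for every $\beta$. It covers line searches, randomized rules and schedules tuned on the function itself.
- We show that an unbounded separation persists under LANTON's two-sided almost-sure noise bounds. For a suitable choice of layer norms, no learning-rate rule improves the leading term above under those bounds.

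## 2 Related Work

One line of work designs layerwise step sizes. LARS and LAMB use weight and update norms (You et al., 2017; 2020), Gluon uses smoothness, and LANTON uses noise estimates. NAMO rescales orthogonalized momentum by an adaptive scalar (Zhang et al., 2026). Our upper bound is the standard argument of Cutkosky and Mehta (2020), applied group by group. The two extreme cases of our complexity measure appear in Jiang et al. (2024), as an upper and a lower bound for AdaGrad.

A second line proves oracle lower bounds (Carmon et al., 2020; Arjevani et al., 2023). For one spectral layer, Zhang and Lin (2026a) and Hübler et al. (2026) establish the rate $d\Delta L\sigma^2\epsilon^{-4}$ under conditions on the matrix shape. A bound valid for all algorithms cannot contain the cross terms above, since layerwise momentum removes them. Oracle bounds also do not apply to rules that know the objective.

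Closest to this paper are lower bounds for specific methods. Tao et al. (2026) use rotating gradients to prove a tight bound for Muon in fixed dimension, with a constant step size and an instance chosen after $(\eta,\beta)$. Zhang and Lin (2026b) allow deterministic history-based step sizes for row-normalized Muon, and choose the function after the rule. Ma and Zhang (2026) treat predetermined heavy-ball schedules on convex functions. We fix the instance first and then allow every step sequence, at the price of a larger dimension.

Finally, our constructions use three existing ideas. Activating coordinates one at a time follows Carmon et al. (2020). Rare large gradients are known to bias sign and adaptive methods (Reddi et al., 2018; Karimireddy et al., 2019), and Huang et al. (2026) show that Muon can fail for any prescribed $\beta$. Conservation of angular momentum is classical; a version for heavy-ball steps with varying parameters is Proposition 9 of *Lost in Discretization* (arXiv:2612.47272). The new ingredient is a chain that forces the angular momentum to double at every link.

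## 3 Preliminaries

We minimize a differentiable function $f(X)$, where $X=[X^1,\dots,X^p]$ and $X^\ell\in\mathbb R^{d\times d}$.

**Notations.** Each layer carries the spectral norm $\|\cdot\|$, which for square matrices equals the RMS-to-RMS norm. Its dual $\|\cdot\|_*$ is the nuclear norm. We measure stationarity by $\|\nabla f\|_\Sigma=\sum_\ell\|\nabla_\ell f\|_*$. The exterior product of two vectors satisfies $\|v\wedge w\|_2^2=\|v\|_2^2\|w\|_2^2-\langle v,w\rangle^2$.

**Linear Minimization Oracle.** If $B=USV^\top$ is a compact singular value decomposition, then $\mathrm{LMO}(B)=-UV^\top$. We set $\mathrm{LMO}(0)=0$ and $\operatorname{sign}(0)=0$.

## 4 The Class of Methods

> **Algorithm 1: Muon with arbitrary layerwise learning rates**
>
> **Input:** $X_1$, a partition $\mathcal P$ of the layers, and $\beta_g\in[0,1)$ for each $g\in\mathcal P$.
>
> For $t=1,2,\dots$, draw a stochastic gradient $G_t$ at $X_t$. For each $g\in\mathcal P$ and $\ell\in g$:
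> 1. Set $B_t^\ell=\beta_gB_{t-1}^\ell+(1-\beta_g)G_t^\ell$, with $B_0^\ell=G_1^\ell$.
> 2. Choose any $\eta_t^\ell\ge0$.
> 3. Set $X_{t+1}^\ell=X_t^\ell+\eta_t^\ell\,\mathrm{LMO}(B_t^\ell)$.

**Comparison with Existing Optimizers.** On spectral layers, Algorithm 1 of Hao et al. (2025) is the case of a single group. Both of its noise trackers affect only step 2. The same is true of warmup, decay, scalar trust ratios and line searches.

**Learning Rates in Hindsight.** Our hard instances start at $X_1=0$ and have $G_t=\nabla f(X_t)+\xi_t$, with i.i.d. $\xi_t$. The whole noise sequence can thus be drawn before any parameter is chosen. We call an instance **$(T,\epsilon,\delta)$-hard** if, with probability at least $1-\delta$ over the noise,
$$\|\nabla f(X_t)\|_\Sigma\ge\epsilon\qquad\text{for all }t\le T,\ \text{ all }(\beta_g),\ \text{ and all }(\eta_s^\ell)\ge0 .$$

## 5 Analysis

We use the smoothness assumption of Hao et al. (2025) and the usual variance bound. Their stronger noise assumption is treated in Theorem 5.5.

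**Assumption 5.1.** We have $f(X_1)-\inf f\le\Delta$. For all $\ell,X,Y$, we have $\|\nabla_\ell f(X)-\nabla_\ell f(Y)\|_*\le L_\ell\|X^\ell-Y^\ell\|$, where $L_\ell>0$.

**Assumption 5.2.** Conditionally on the past, $\xi_t^\ell=G_t^\ell-\nabla_\ell f(X_t)$ has mean zero and $\mathbb E\|\xi_t^\ell\|_*^2\le\sigma_\ell^2$.

Unless stated otherwise, $\sigma_\ell>0$. Write $L_g=\sum_{\ell\in g}L_\ell$ and $\sigma_g=\sum_{\ell\in g}\sigma_\ell$, and let $L$ and $\sigma$ be the sums over all layers. Define
$$\Lambda_{\mathcal P}=\sum_{g\in\mathcal P}(L_g\sigma_g^2)^{1/3},\qquad T_{\mathcal P}=\frac{d\Delta\Lambda_{\mathcal P}^3}{\epsilon^4},\qquad \epsilon_g=\frac{(L_g\sigma_g^2)^{1/3}}{\Lambda_{\mathcal P}}\,\epsilon,\qquad \nu_g=\frac{\Delta L_g}{\epsilon\,\epsilon_g}.$$
Throughout, $c>0$ is a small absolute constant and $C$ is a large one. We require
$$4\epsilon_g\le\sigma_g,\qquad C\epsilon\sigma_\ell\le\Delta L_\ell,\qquad d\ge\nu_g\qquad\text{for all }g\text{ and }\ell. \tag{1}$$
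The first two conditions hold for all small $\epsilon$. For a single group, the third reads $d\ge\Delta L/\epsilon^2$.

**Theorem 5.3.** *Let $\mathcal P$ be any partition, and suppose (1) holds.*

*(i) Set $\eta_t^\ell\equiv\epsilon^3/(512d\Lambda_{\mathcal P}^3)$ and $1-\beta_g=\epsilon_g^2/(64d\sigma_g^2)$. Under Assumptions 5.1 and 5.2, for all $T\ge2048\,T_{\mathcal P}$,*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(X_t)\|_\Sigma<\epsilon .$$

*(ii) Some instance satisfying both assumptions, with $\mathbb E\|\xi_t^\ell\|_*^2=\sigma_\ell^2$, is $(cT_{\mathcal P},\epsilon,\delta)$-hard for $\delta=pT_{\mathcal P}e^{-d/72}$.*

With one shared coefficient, the complexity is therefore $\Theta(d\Delta L\sigma^2\epsilon^{-4})$. It depends only on the totals $L$ and $\sigma$, so the way the noise is distributed over the layers cannot be exploited. With one coefficient per layer, $L\sigma^2$ is replaced by $(\sum_\ell(L_\ell\sigma_\ell^2)^{1/3})^3$. By Hölder's inequality this is strictly smaller unless all the ratios $\sigma_\ell/L_\ell$ agree.

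The lower bound rests on a fact that involves only one layer and no noise.

**Theorem 5.4.** *Let $p=1$, let gradients be exact, and suppose $d\ge\Delta L/\epsilon^2\ge C$. There is a function satisfying Assumption 5.1 such that, for every $\beta\in[0,1)$ and all $\eta_t\ge0$,*
$$\|\nabla f(X_t)\|_*\ge\epsilon\qquad\text{for all }t\le\frac{c\,\Delta L}{(1-\beta)\epsilon^2}.$$
*Conversely, on every function satisfying Assumption 5.1, the constant rate $(1-\beta)\epsilon/(4L)$ gives average gradient norm at most $\epsilon$ once $T\ge8\Delta L/((1-\beta)\epsilon^2)$.*

Hao et al. assume $\underline\sigma_\ell\le\|\xi_t^\ell\|_*\le\bar\sigma_\ell$ almost surely, and they allow arbitrary layer norms. The next result holds even when $\underline\sigma_\ell=\bar\sigma_\ell$.

**Theorem 5.5.** *Let $\mathcal P$ have a single group, and suppose (1) holds. The following instances satisfy both assumptions, and their noise has dual norm exactly $\sigma_\ell$ almost surely.*

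*(i) With spectral layers, there is a $(c\,d\Delta L\sigma\epsilon^{-3},\epsilon,\delta)$-hard instance, with $\delta$ as in Theorem 5.3.*

*(ii) Suppose the layers in a set $\mathcal Q$ are spectral, have $\sigma_\ell=0$, and satisfy $\sum_{\ell\in\mathcal Q}L_\ell\ge L/2$. Let the other layers be copies of $\mathbb R\times\mathbb R^k$, with norm $|u|+\|v\|_2$ and any LMO for that norm. Put $T'=\Delta L\sigma^2\epsilon^{-4}$. There is a $(cT',\epsilon,pT'^2/k)$-hard instance. On every instance with these parameters, a constant learning rate reaches expected average gradient norm below $\epsilon$ in $O(T')$ iterations.*

### 5.1 Proof Outline

We place two obstacles in each layer. One is hard when the momentum is long, and the other when it is short. Full proofs are in Appendices B and C.

In the next two lemmas, the method starts at zero and has momentum coefficient $\beta$. A block $x$ moves by $-\eta_tB_t^x/\|B_t^x\|_2$, with $0/0=0$. Blocks $z$ and $u$ move by $-\eta_t\operatorname{sign}(B_t^z)$ and $-\eta_t\operatorname{sign}(B_t^u)$. Lemma A.1 realizes these updates inside one Muon layer.

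**Lemma 5.6 (Long momentum).** *There is an absolute constant $A\ge2$ with the following property. For every integer $N\ge8$ and all $L,\gamma>0$, there is a function $F(x,z)$ on $\mathbb R^{N+1}\times\mathbb R^N$ that is $L$-smooth in the norm $\max\{\|x\|_2,\|z\|_\infty\}$ and has $F(0)-\inf F\le AN\gamma^2/L$. With exact gradients, for every $\beta\in[0,1)$ and all $\eta_t\ge0$,*
$$\|\nabla_xF(x_t,z_t)\|_2+\|\nabla_zF(x_t,z_t)\|_1\ge\gamma\qquad\text{for all }t\le\frac N{4(1-\beta)}.$$

The function leads $x$ through $N$ radial wells. Within a well, the angular momentum of the rescaled buffer $\beta^{1-t}B_t^x$ is conserved, whatever the step sizes. Landing near the centre gives a new coordinate of $z$ a negative partial derivative. From then on the LMO moves that coordinate at full speed, and this shifts the well in a new direction before $x$ can travel far. The angular momentum about the new centre is at least twice the old one. Since $B_t^x$ is bounded, passing all the wells requires $\beta^{-t}\gtrsim2^N$.

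**Lemma 5.7 (Short momentum).** *Let $n\ge8$, $q\in(0,1]$ and $L,\gamma>0$. There is an $L$-smooth function $H$ on $(\mathbb R^n,\|\cdot\|_\infty)$ with $H(0)-\inf H=\gamma^2/(2L)$, and centred i.i.d. additive noise with*
$$\|\xi\|_1\le4\gamma/q,\qquad\mathbb E\|\xi\|_1^2\le16\gamma^2/q,$$
*such that the following holds with probability at least $1-Te^{-n/24}$. For every $\beta$ with $1-\beta\ge96q/n$ and all $\eta_t\ge0$, we have $\|\nabla H(u_t)\|_1=\gamma$ for all $t\le T$.*

**Lemma 5.8 (Constant learning rate).** *Under Assumptions 5.1 and 5.2, with $\eta_t^\ell\equiv\eta$ and $a_g=1-\beta_g$,*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(X_t)\|_\Sigma\le\frac\Delta{\eta T}+2\sum_{g}\Big(\frac{\sigma_g}{a_gT}+\sqrt{da_g}\,\sigma_g+\frac{L_g\eta}{a_g}\Big).$$

*Proof sketch of Theorem 5.3.* Part (i) follows from Lemma 5.8. For (ii), divide $\epsilon_g$ among the layers of $g$ twice: in proportion to $\sigma_\ell$ for Lemma 5.7, and in proportion to $L_\ell$ for Lemma 5.6. The first obstacle forces $1-\beta_g\lesssim\epsilon_g^2/(d\sigma_g^2)$. The second then takes order $\nu_g/(1-\beta_g)\gtrsim T_{\mathcal P}$ iterations. Since both lemmas hold for all step sequences, the obstacles can share a layer. ∎

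## 6 Examples

**One Noisy Layer.** Let $L_\ell=1$ for all $\ell$, let $\sigma_1=1$, and let $\sigma_\ell=p^{-3/2}$ for $\ell>1$. Then $\Lambda_{\mathcal P}^3\ge p$ for shared momentum, while $\Lambda_{\mathcal P}^3\le8$ for layerwise momentum. Sharing costs a factor $\Omega(p)$ under every learning-rate rule.

**Two Layers.** Let $(L_1,L_2)=(1,\tau^2)$, $(\sigma_1,\sigma_2)=(\tau,1)$ and $\epsilon=\tau/2$, where $0<\tau\le1$. For large $\Delta$ and $d$, Theorems 5.3 and 5.5 give the following.

| Momentum | Learning rates | Noise | Iterations |
|---|---|---|---|
| Shared | Best in hindsight | Bounded variance | $\Theta(d\Delta\tau^{-4})$ |
| Shared | Best in hindsight | Constant dual norm | $\Omega(d\Delta\tau^{-3})$ |
| Layerwise | One constant | Either | $O(d\Delta\tau^{-2})$ |

**Euclidean Layers.** The obstruction depends on the geometry. Give every layer the Frobenius norm, and take $\beta=0$ and $\eta_t^\ell=s_\ell\|G_t^\ell\|_F$. This is blockwise SGD. For $s_\ell\le1/L_\ell$, the descent inequality and Cauchy–Schwarz give
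$$\Big(\frac1T\sum_t\mathbb E\sum_\ell\|\nabla_\ell f(X_t)\|_F\Big)^2\le\Big(\sum_\ell\frac1{s_\ell}\Big)\Big(\frac{2\Delta}T+\sum_\ell L_\ell\sigma_\ell^2s_\ell^2\Big).$$
Let $\Lambda=\sum_\ell(L_\ell\sigma_\ell^2)^{1/3}$ and $s_\ell=(L_\ell\sigma_\ell^2)^{-1/3}\sqrt{\Delta/(\Lambda T)}$, which is admissible for large $T$. The right side equals $3\sqrt{\Delta\Lambda^3/T}$, so here learning rates alone remove the cross terms.

## 7 Conclusion

Under bounded variance, the worst-case complexity of Muon on heterogeneous layers is determined by how its momentum coefficients are shared. Layerwise learning rates, even chosen in hindsight, improve it by at most a constant factor.

These are worst-case statements, and they are compatible with LANTON's observed gains on particular networks. We report no experiments. The lower bounds use large matrices, exact polar factors and momentum coefficients that are constant in time. They do not cover Nesterov momentum, weight decay or a fixed number of Newton–Schulz steps. When all layers are spectral and the noise is almost surely bounded, our upper and lower bounds differ by a factor of order $\sigma/\epsilon$.

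## A Technical Lemmas

**Lemma A.1 (Block embedding).** *In a matrix $X$, select a partial row $x$ and single entries $w=(w_i)$ so that no two of these blocks share a row or a column. Then $\max\{\|x\|_2,\|w\|_\infty\}\le\|X\|$. If $B$ is supported on the selected entries, then $\|B\|_*=\|B^x\|_2+\|B^w\|_1$. Moreover, $\mathrm{LMO}(B)$ is supported on these entries, with blocks $-B^x/\|B^x\|_2$ and $-\operatorname{sign}(B^w)$.*

*Proof.* A submatrix has spectral norm at most $\|X\|$. The nonzero blocks of $B$ have rank one and mutually orthogonal row and column spaces, so together they give a compact SVD. ∎

**Lemma A.2 (Chernoff bound).** *If $S$ is binomial and $\mathbb ES\le\mu$, then $\mathbb P(S\ge2\mu)\le e^{-\mu/3}$.*

## B Proofs of Section 5.1

### B.1 Proof of Lemma 5.6

It suffices to construct $F$ with smoothness $C_0$, gap at most $C_0N$ and gradient level $1/128$, for an absolute constant $C_0\ge1$. Indeed, with $\lambda=128\gamma$, the function $w\mapsto(C_0\lambda^2/L)\,F(Lw/(C_0\lambda))$ then proves the lemma with $A=(128C_0)^2$. This change of variables only rescales the learning rates.

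**Step 1: Construction.** Fix smooth functions $\pi,\chi,\psi:\mathbb R\to[0,1]$ such that:

- $\pi=1$ on $[-\frac14,\frac14]$, $\pi=0$ outside $(-\frac34,\frac34)$, and $\sum_{j\in\mathbb Z}\pi(\cdot-j)=1$;
- $\chi=1$ on $[-\frac18,\frac18]$ and $\chi=0$ outside $(-\frac14,\frac14)$;
- $\psi=1$ on $(-\infty,1]$, $\psi=0$ on $[2,\infty)$, and $-2\le\psi'\le0$.

Let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$. The centres of the wells are $\mu_j=15(e_1+\dots+e_j)$, with $\mu_0=0$. For $j\ge1$, put
$$V_j(x)=\sqrt{1+\|x-\mu_j\|_2^2},\qquad\psi_j(x)=\psi(\|x-\mu_j\|_2).$$
Also put $V_0(x)=V_1(x)+\tanh\langle x,e_0\rangle$ and $\psi_0\equiv1$. Progress along the chain is measured by
$$Q(z)=2^{-N}+\sum_{i=1}^N2^{-i}\operatorname{sech}z_i,\qquad y(z)=-\log_2Q(z)\in[0,N).$$
Define $F(x,z)=\Phi(x,y(z),z)$, where $K=1+15\|\pi'\|_\infty+\|\chi'\|_\infty$ and
$$\Phi(x,y,z)=-Ky+\sum_{j=0}^N\pi(y-j)V_j(x)-\sum_{j=0}^{N-1}\chi(y-j)\,\psi_j(x)\tanh z_{j+1}.$$

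For $y\in[j,j+1]$, the first sum equals $V_j+\pi(y-j-1)(V_{j+1}-V_j)$, and $|V_{j+1}-V_j|\le15$. The terms of the second sum have disjoint supports in $y$. Hence $\partial_y\Phi\le-1$, and the first two derivatives of $\Phi$ are bounded by absolute constants in the norm $\max\{\|x\|_2,|y|,\|z\|_\infty\}$.

Both $|\operatorname{sech}'|$ and $|\operatorname{sech}''|$ are at most $\operatorname{sech}$. So $|DQ[h]|\le Q\|h\|_\infty$ and $|D^2Q[h,h']|\le Q\|h\|_\infty\|h'\|_\infty$, and the first two derivatives of $y$ are bounded by $2/\ln2$. By the chain rule, $F$ is smooth with an absolute constant.

Finally, $F(0)\le16$ and $F\ge-KN-1$, so the gap is $O(N)$. We also record that $\|\nabla_xF\|_2\le4$.

**Step 2: The coordinates of $z$ start in order and never stop.** Fix $\beta$ and $(\eta_t)$, and write $y_t=y(z_t)$. We have
$$\partial_{z_i}F=\partial_y\Phi\cdot\frac{2^{-i}\operatorname{sech}z_i\tanh z_i}{Q\ln2}-\chi(y-i+1)\,\psi_{i-1}(x)\operatorname{sech}^2z_i. \tag{2}$$
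This is nonpositive when $z_i\ge0$ and negative when $z_i>0$. By induction $B_t^z\le0$, so $z_t$ is nonnegative and coordinatewise nondecreasing. Thus $y_t$ is nondecreasing.

Let $t_i\le\infty$ be the first time at which (2) is negative. In particular, $t_1=1$. We have $z_{t,i}=0$ for $t\le t_i$. When $t_i$ is finite, the second term of (2) is therefore nonzero at that time, which gives
$$|y_{t_i}-(i-1)|<\tfrac14,\qquad\|x_{t_i}-\mu_{i-1}\|_2\le2. \tag{3}$$
For $i=1$, the second inequality holds because $x_1=\mu_0$.

The derivative (2) remains negative after $t_i$. Indeed, the iterate is unchanged until the next positive step, and that step makes $z_i$ positive. Consequently,
$$z_{t,i}=\sum_{s=t_i}^{t-1}\eta_s\ \ge\ \|x_t-x_{t_i}\|_2\qquad\text{for }t\ge t_i. \tag{4}$$
By (3) and monotonicity,
$$y_t\le i-\tfrac54\quad\Longrightarrow\quad z_{t,i}=0. \tag{5}$$

By (3) and (5), all coordinates of $z$ with index at least $i$ vanish at time $t_i$. If a coordinate $k<i$ also vanished, we would have $Q\ge2^{-k}+2^{1-i}\ge2^{2-i}$. This gives $y_{t_i}\le i-2$, contradicting (3). Hence $t_k<t_i$ whenever $k<i$ and $t_i$ is finite.

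We next show that
$$y_t\le i-\tfrac14\quad\Longrightarrow\quad z_{t,i}<3. \tag{6}$$
Suppose $z_{t,i}\ge3$. At time $t_i$, (3) gives
$$\sum_{k\le i}2^{-k}\operatorname{sech}z_k=Q-2^{-i}<2^{-i}(2^{5/4}-1).$$
By (4), each of these coordinates has since increased by at least $3$. For $a,b\ge0$ we have $\operatorname{sech}(a+b)\le\operatorname{sech}a\operatorname{sech}b$. Therefore
$$2^iQ(z_t)\le1+(2^{5/4}-1)\operatorname{sech}3<1.14<2^{1/4},$$
so $y_t>i-\frac14$. This proves (6).

**Step 3: The gradient is large while $y_t\le N-\frac14$.** One of the following cases holds for some $0\le j\le N-1$.

*Case 1: $|y_t-j|\le\frac18$.* If $\psi_j(x_t)=1$, then (2) and (6) give $|\partial_{z_{j+1}}F|\ge\operatorname{sech}^23>1/128$. Otherwise $j\ge1$ and $r=\|x_t-\mu_j\|_2>1$, so
$$\|\nabla_xF\|_2=\frac r{\sqrt{1+r^2}}-\psi'(r)\tanh z_{t,j+1}\ge\frac1{\sqrt2}.$$

*Case 2: $j+\frac18\le y_t\le j+\frac78$.* Write
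$$2^{j+1-y_t}=2^{j+1}Q(z_t)=S+R,\qquad S=\sum_{i\le j+1}2^{j+1-i}\operatorname{sech}z_{t,i}.$$
By (5), we have $\frac12\le R\le1$, and $R=1$ if $y_t\le j+\frac34$. Hence
$$0.09<2^{1/8}-1\le S\le\max\{2^{7/8}-1,\ 2^{1/4}-\tfrac12\}<0.85.$$
For each $i\le j+1$ it follows that $\operatorname{sech}z_{t,i}<0.85$, so $\tanh z_{t,i}\ge\frac12$. Since $S+R\le2$, (2) gives $\|\nabla_zF\|_1\ge S/(4\ln2)>1/128$.

**Step 4: Angular momentum doubles.** If $y_t\le N-\frac14$ for all $t$, we are done. Otherwise, for $1\le j\le N$, let $s_j$ be the last time at which $y_t\le j-\frac14$.

We claim that $t_j\le s_j$. If not, all coordinates with index at least $j$ vanish at time $s_j+1$. This gives $y_{s_j+1}\le j-1$, a contradiction. In particular, $s_N\ge t_N\ge N$, and Step 3 proves the lemma for $\beta<\frac12$.

Now let $\beta\ge\frac12$. By (3), (4) and (6),
$$\|x_t-\mu_{j-1}\|_2\le5\qquad\text{for }t_j\le t\le s_j. \tag{7}$$
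Put $G_t^x=\nabla_xF(x_t,z_t)$ and $M_t=\beta^{1-t}B_t^x$ for $t\ge1$, and put $M_0=0$. Then $M_t=M_{t-1}+\omega_tG_t^x$, where $\omega_1=1$ and $\omega_t>0$.

Let $P_j$ be the orthogonal projection onto $\operatorname{span}(e_0,\dots,e_j)$, and define
$$\Omega_t^j=P_j(x_t-\mu_j)\wedge P_jM_t,\qquad\Omega_0^j=0,\qquad J_j=\|\Omega^j_{s_j}\|_2.$$
The step $x_t-x_{t-1}$ is a multiple of $M_{t-1}$. So, for any learning rates,
$$\Omega_t^j=\Omega_{t-1}^j+\omega_t\,P_j(x_t-\mu_j)\wedge P_jG_t^x. \tag{8}$$

For $t\le s_1$, we have $G_t^x=\nabla V_1(x_t)+\lambda_te_0$ with $\lambda_t\ge0$ and $\lambda_1=1$. For $j=1$, the increment in (8) is then $\omega_t\lambda_t(15-\langle x_t,e_1\rangle)\,e_0\wedge e_1$. By (7), $J_1\ge10$.

Let $1\le j<N$ and $s_j<t\le s_{j+1}$. Then $y_t\in(j-\frac14,j+\frac34]$, so only $V_j$, $V_{j+1}$ and $\psi_j$ contribute to $G_t^x$. Thus $G_t^x$ is a linear combination of $x_t-\mu_j$ and $x_t-\mu_{j+1}$. These two vectors have the same image under $P_j$. The increment in (8) vanishes, and therefore $\|\Omega^j_{s_{j+1}}\|_2=J_j$.

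At time $t=s_{j+1}$, write
$$P_{j+1}(x_t-\mu_{j+1})=v-be_{j+1},\qquad P_{j+1}M_t=m+\rho e_{j+1},$$
where $v=P_j(x_t-\mu_j)$ and $m=P_jM_t$. We have $\|v\wedge m\|_2=J_j$, which is positive by induction. By (7), $0<\|v\|_2\le5$ and $b\ge10$. Now
$$\Omega_t^{j+1}=v\wedge m+(\rho v+bm)\wedge e_{j+1},$$
and the two terms are orthogonal. Hence
$$J_{j+1}\ge\|\rho v+bm\|_2\ge\frac{\|v\wedge(\rho v+bm)\|_2}{\|v\|_2}=\frac{bJ_j}{\|v\|_2}\ge2J_j.$$

It follows that $J_N\ge5\cdot2^N$. On the other hand, $\|x_{s_N}-\mu_N\|_2\le20$ by (7), and $\|B_t^x\|_2\le4$. So $J_N\le80\beta^{-s_N}$, which gives $\beta^{-s_N}\ge2^{N-4}$. Since $\log_2(1/\beta)\le2(1-\beta)$ on $[\frac12,1]$,
$$s_N\ge\frac{N-4}{2(1-\beta)}\ge\frac N{4(1-\beta)}.$$
Step 3 applies for all $t\le s_N$, and the proof is complete. ∎

### B.2 Proof of Lemma 5.7

Define $h$ by $h(0)=0$ and
$$h'(s)=\min\{\gamma,\ \max\{0,\gamma+Ls\}\}. \tag{9}$$
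Let $H(u)=h(\bar u)$, where $\bar u=\frac1n\sum_iu_i$. Then $\nabla H=h'(\bar u)\mathbf 1/n$, and $H$ has the stated smoothness and gap.

Let $\zeta_t$ be Bernoulli$(q)$ and let $I_t$ be uniform on $\{1,\dots,n\}$, all independent. Set
$$\xi_t=2\gamma\big(\zeta_te_{I_t}/q-\mathbf 1/n\big).$$
This noise is centred, and $\|\xi_t\|_1\le2\gamma(1+\zeta_t/q)$ gives both noise bounds.

Call a time with $\zeta_t=1$ a *spike*. Put $m=\lfloor n/(8q)\rfloor\ge n/(16q)$. By Lemma A.2, with probability at least $1-Te^{-n/24}$, every interval of at most $m$ times in $[1,T]$ contains at most $n/4$ spikes. This event does not depend on $\beta$ or on the learning rates, and we work on it from now on.

Let $a=1-\beta\ge96q/n$, so that $am\ge6$. We prove $\bar u_t\ge0$ by induction. If this holds up to time $t$, then
$$B_t=-\frac\gamma n\mathbf 1+\frac{2\gamma}q\sum_{s\le t}w_{t,s}\zeta_se_{I_s},\qquad w_{t,1}=\beta^{t-1},\qquad w_{t,s}=a\beta^{t-s}\ \ (s\ge2). \tag{10}$$
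A coordinate of $B_t$ can be nonnegative only if its spikes have total weight at least $q/(2n)$.

At most $1+n/4$ coordinates receive a spike at time $1$ or in $(t-m,t]$. The spikes at all other times have total weight at most
$$\frac n4\sum_{j\ge1}a\beta^{jm}\le\frac n{4m}\cdot\frac{am}{e^{am}-1}\le4q\cdot\frac6{e^6-1}<\frac q{16}.$$
They can make at most $n/8$ further coordinates nonnegative. Since $1+3n/8\le n/2$, at least half the coordinates of $B_t$ are negative. Thus $\sum_i\operatorname{sign}(B_{t,i})\le0$, and $\bar u_{t+1}\ge\bar u_t$ for every $\eta_t\ge0$.

Finally, $\bar u_t\ge0$ implies $\|\nabla H(u_t)\|_1=\gamma$. ∎

### B.3 Proof of Lemma 5.8

Fix $\ell\in g$, and write $a=a_g$, $\beta=\beta_g$ and $D_t^\ell=B_t^\ell-\nabla_\ell f(X_t)$. Then $D_1^\ell=\xi_1^\ell$, and for $t\ge2$,
$$D_t^\ell=\beta D_{t-1}^\ell+a\xi_t^\ell+\beta\big(\nabla_\ell f(X_{t-1})-\nabla_\ell f(X_t)\big).$$
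Martingale differences are orthogonal, and $\|\cdot\|_F\le\|\cdot\|_*\le\sqrt d\,\|\cdot\|_F$. Hence
$$\mathbb E\Big\|a\sum_{s=2}^t\beta^{t-s}\xi_s^\ell\Big\|_*\le\frac{\sqrt d\,a\sigma_\ell}{\sqrt{1-\beta^2}}\le\sqrt{da}\,\sigma_\ell.$$
Unrolling the recursion gives
$$\mathbb E\|D_t^\ell\|_*\le\beta^{t-1}\sigma_\ell+\sqrt{da}\,\sigma_\ell+\beta L_\ell\eta/a.$$
Smoothness and the identity $\langle B,\mathrm{LMO}(B)\rangle=-\|B\|_*$ yield
$$f(X_{t+1})\le f(X_t)-\eta\|\nabla f(X_t)\|_\Sigma+2\eta\sum_\ell\|D_t^\ell\|_*+\frac{L\eta^2}2.$$
Sum over $t$, take expectations, and use $2\beta/a+\frac12\le2/a$. ∎

## C Proofs of Theorems 5.3–5.5

The definitions and (1) give
$$\sum_g\epsilon_g=\epsilon,\qquad\nu_g\cdot\frac{d\sigma_g^2}{\epsilon_g^2}=T_{\mathcal P},\qquad\nu_g\ge\frac{C\sigma_g}{\epsilon_g}\ge4C. \tag{11}$$
We take $C=32A$.

**Proof of Theorem 5.3(i).** With the stated parameters, the terms in Lemma 5.8 satisfy
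$$\frac\Delta{\eta T}\le\frac\epsilon4,\qquad2\sqrt{da_g}\,\sigma_g=\frac{2L_g\eta}{a_g}=\frac{\epsilon_g}4,\qquad\frac{2\sigma_g}{a_gT}\le\frac{\sigma_g}{16\nu_g}\le\frac{\epsilon_g}{16}.$$
Their total is at most $13\epsilon/16$. ∎

**Proof of Theorem 5.3(ii).** For $\ell\in g$, set
$$N_g=\Big\lfloor\frac{\nu_g}{4A}\Big\rfloor,\qquad n=\Big\lfloor\frac d2\Big\rfloor,\qquad q_g=\frac{16\epsilon_g^2}{\sigma_g^2},\qquad\gamma_\ell=\frac{\epsilon_gL_\ell}{L_g},\qquad\gamma_\ell'=\frac{\epsilon_g\sigma_\ell}{\sigma_g}.$$
By (1) and (11), we have $N_g\ge\max\{8,\nu_g/(8A)\}$, $n\ge\max\{8,d/3\}$, $q_g\le1$ and $2N_g+n+2\le d$.

Take $F_\ell$ from Lemma 5.6 with parameters $(N_g,L_\ell/2,\gamma_\ell)$. Take $H_\ell$ and its noise from Lemma 5.7 with parameters $(n,q_g,L_\ell/2,\gamma'_\ell)$. Using Lemma A.1, place $x^\ell,z^\ell,u^\ell$ and one spare entry in layer $\ell$, and define
$$f(X)=\sum_\ell\big(F_\ell(x^\ell,z^\ell)+H_\ell(u^\ell)\big).$$

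*The assumptions hold.* By Lemma A.1, layer $\ell$ is $L_\ell$-smooth. Since $\gamma_\ell'\le\sigma_\ell/4$ and $\sum_\ell\gamma'_\ell=\epsilon$, the gap is at most
$$\sum_g\frac{2AN_g\epsilon_g^2}{L_g}+\sum_\ell\frac{\gamma_\ell'^2}{L_\ell}\le\frac\Delta2+\frac\epsilon4\max_\ell\frac{\sigma_\ell}{L_\ell}\le\Delta.$$
The noise on $u^\ell$ has second moment at most $16\gamma_\ell'^2/q_g=\sigma_\ell^2$. To obtain equality, put an independent fair sign, multiplied by a suitable constant, on the spare entry. This affects neither $f$ nor the update directions of the other blocks.

*The instance is hard.* Let $T=cT_{\mathcal P}$. The events of Lemma 5.7 hold in all layers with probability at least $1-pT_{\mathcal P}e^{-d/72}$. On their intersection, fix any momentum coefficients and learning rates, and consider a group $g$.

If $1-\beta_g\ge96q_g/n$, the functions $H_\ell$ contribute $\sum_{\ell\in g}\gamma_\ell'=\epsilon_g$ to the gradient norm for all $t\le T$.

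Otherwise $1-\beta_g<4608\,\epsilon_g^2/(d\sigma_g^2)$. By Lemma 5.6, the functions $F_\ell$ then contribute at least $\sum_{\ell\in g}\gamma_\ell=\epsilon_g$ up to time
$$\frac{N_g}{4(1-\beta_g)}\ge\frac{\nu_g}{32A}\cdot\frac{d\sigma_g^2}{4608\,\epsilon_g^2}\ge cT_{\mathcal P}.$$
Summing over the groups gives $\|\nabla f(X_t)\|_\Sigma\ge\epsilon$ for all $t\le T$. ∎

**Proof of Theorem 5.4.** Apply Lemmas 5.6 and A.1 with $\gamma=\epsilon$ and $N=\lfloor\Delta L/(4A\epsilon^2)\rfloor$. Then $N\ge8$, $2N+1\le d$, and the gap is at most $\Delta$. The converse is Lemma 5.8 with $\sigma=0$. ∎

**Proof of Theorem 5.5(i).** Repeat the construction for Theorem 5.3(ii) with $q=4\epsilon/\sigma$. The noise $\xi$ on $u^\ell$ now satisfies $\|\xi\|_1\le4\gamma_\ell'/q=\sigma_\ell$. Put $\pm(\sigma_\ell-\|\xi\|_1)$ on the spare entry, with an independent fair sign. The layer noise is then centred and has nuclear norm exactly $\sigma_\ell$.

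The same two cases apply. In the second, the gradient norm stays at least $\epsilon$ up to time $N_gn/(384q)\ge c\,d\Delta L\sigma\epsilon^{-3}$. The stated horizon is at most $T_{\mathcal P}$, so the same bound on the failure probability holds. ∎

**Proof of Theorem 5.5(ii).** On a noisy layer, the dual norm is $\max\{|u|,\|v\|_2\}$, which is within a factor $\sqrt2$ of the Euclidean norm. The other layers have no noise. The proofs of Lemma 5.8 and Theorem 5.3(i) therefore hold with $d$ replaced by $2$, which gives the upper bound.

For the lower bound, let $L_{\mathcal Q}=\sum_{\ell\in\mathcal Q}L_\ell$. In each layer $\ell\in\mathcal Q$, embed the function of Lemma 5.6 with smoothness $L_\ell$, level $\epsilon L_\ell/L_{\mathcal Q}$ and $N=\lfloor\Delta L/(4A\epsilon^2)\rfloor$.

In each other layer, use $h(u)$ from (9) with smoothness $L_\ell$ and level $\gamma'_\ell=\epsilon\sigma_\ell/\sigma$. Its noise is $(0,\pm\sigma_\ell e_{I_t})$, with a fair sign and $I_t$ uniform on $\{1,\dots,k\}$. The total gap is at most $AN\epsilon^2/L_{\mathcal Q}+\Delta/(8C)\le\Delta$.

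With probability at least $1-pT'^2/k$, the indices drawn within each layer up to time $T'$ are distinct. On this event, $\|B_t^v\|_2^2=\sigma_\ell^2W_t$, where $W_t=\sum_sw_{t,s}^2$ and the weights are those of (10). With $a=1-\beta$, we have $W_1=1$ and $W_t=\beta^2W_{t-1}+a^2$. Hence $W_t\ge a/(2-a)\ge a/2$.

If $a>2\epsilon^2/\sigma^2$, then $\|B_t^v\|_2>\gamma_\ell'\ge|B_t^u|$. Every LMO output then has zero $u$-component, so $u$ stays at zero and the noisy layers contribute $\sum_\ell\gamma'_\ell=\epsilon$.

If $a\le2\epsilon^2/\sigma^2$, the layers in $\mathcal Q$ contribute at least $\epsilon$ up to time $N/(4a)\ge N\sigma^2/(8\epsilon^2)\ge cT'$. ∎
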